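# Blind Bundling for Auctions: Polylogarithmic VCG Revenue from Single-Minded Bidders with Comparable Bid Sizes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bundling, combinatorial auctions, VCG, prior-free revenue maximization, complementarity

## Abstract

The Vickrey-Clarke-Groves (VCG) mechanism can earn nothing in a combinatorial auction. Kroer and Sandholm proposed raising its revenue by bundling the items according to a prediction of the bids. We show that for single-minded bidders with comparable bid sizes, the seller can drop the prediction and lose only a polylogarithmic factor. She scatters the items on a circle, cuts the circle at random, and runs the unmodified VCG on the pieces.

Suppose there are $m$ items and $n$ single-minded bidders. Let $V$ be the optimal welfare without the highest bidder, and let $\rho$ be the ratio of the largest bid size to the smallest. No bundling earns more than $V$. On every such profile, ours earns $V/O(\rho\log^{12}(mn))$ in expectation. The factor $\rho$ disappears in large markets, where no bid exceeds a $1/O(\rho\log^{11}(mn))$ share of the optimal welfare. A loss of $\Omega(\log m)$ is unavoidable.

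## 1 Introduction

Low revenue is a standard objection to the VCG, especially when items are complements [1]. If $n$ bidders want disjoint sets of items, each at value 1, the welfare is $n$ and the revenue is 0. A seller who knows the sets can bundle them in pairs and earn about $n/2$.

Kroer and Sandholm [11] developed this remedy into a method. The seller predicts the bids, searches for the best partition of the items, and runs the VCG on it. The auction is truthful, treats bidders symmetrically, and uses no reserve prices. Three difficulties remain.

1. The seller must know in advance what the bidders want.
2. The search is NP-hard, and the reported experiments stop at 15 items.
3. There is no guarantee on how much revenue the method recovers.

In this paper we ask whether bundling needs any information about the bidders. We study single-minded bidders [12], the basic model of complementarity, and give one distribution over bundlings that depends only on $m$. With $V$ and $\rho$ as in the abstract, Theorem 4.1 shows that its expected revenue is $V/O(\rho\log^{12}(mn))$ on every single-minded profile.

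In particular, suppose all bids have the same size, however large, or all have polylogarithmic size. Then blind bundling is within a polylogarithmic factor of the best bundling computed from a perfect prediction. For arbitrary sizes, it earns a polylogarithmic fraction of the full optimal welfare whenever no bid exceeds a $1/O(\rho\log^{11}(mn))$ share of that welfare. Values, and the overlaps among the bids, are otherwise unrestricted.

The result does not cover bidders with several XOR bids, which [11] allows. We also do not know whether the dependence on $\rho$ is necessary.

Complements make the analysis delicate. A bidder displaced by bundling need not set anyone's price, because the optimum may jump to a different set of winners. We follow a random process that merges bundles until one remains. If revenue is low, winners must collide often during this process. We show that a collision either creates a payment that is rarely double counted, or makes other winners dispensable. A potential function shows that the second outcome cannot predominate while revenue stays low.

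### 1.1 Prior research

#### 1.1.1 Bundling in auctions

The closest work is [11], whose mechanism class we keep. Palfrey [15] and Jehiel et al. [9] study bundling for additive bidders with a known prior. Ghosh et al. [6] approximate the best bundling for known additive values. Likhodedov and Sandholm [13] tune generalizations of the VCG to a prior. Feldman et al. [5] obtain a logarithmic fraction of welfare as revenue by choosing both bundles and prices from known valuations.

#### 1.1.2 Revenue without a prior

Excluding the highest bidder from the benchmark is standard in prior-free design [7]. The benchmark $V$ is that of Micali and Valiant [14]. They obtain a logarithmic fraction of it for arbitrary valuations by adding random, bidder-specific surcharges to the VCG prices. Their ratio is better than ours and their domain is larger, but they change the payment rule. We show what can be done when the seller only chooses the lots.

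Guessing a scale at random, as we do, is also standard; see [3] for random prices. Limiting supply or adding bidders raises VCG revenue under distributional assumptions, for identical, unit-demand or additive demands [2, 4, 8, 16]. We know of no earlier revenue guarantee for the unmodified VCG under a bid-independent bundling when items are complements.

## 2 Notation and problem formulation

There are $m\ge2$ items and $n\ge2$ bidders. Bidder $j$ has value $v_j\ge0$ for any superset of a nonempty set $S_j$, and value 0 otherwise. We number the bidders so that $v_1\ge v_2\ge\cdots$, and write $v(T)=\sum_{j\in T}v_j$. Let
$$d=\max_j|S_j|,\qquad d_0=\min_j|S_j|,\qquad \rho=d/d_0,\qquad L=\ln(mn).$$
Asymptotic notation hides only absolute constants.

A *bundling* $\phi$ is a partition of the items. Bidder $j$ *meets* a bundle if it intersects $S_j$, and a set of bidders meets a bundle if one of its members does.

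**Definition 1** (feasible)**.** *A set of bidders is feasible in $\phi$ if no two of its members meet the same bundle.*

Let $W(\phi)$ be the largest value of a feasible set. Let $W_{-j}(\phi)$ be the largest value of a feasible set that omits $j$, and put $u_j=W-W_{-j}$. The VCG selects an optimal feasible set $I(\phi)$ of *winners* and charges each winner $p_j=v_j-u_j$. A bidder with $u_j>0$ belongs to every optimal set. The revenue is therefore
$$r(\phi)=W(\phi)-\sum_j u_j(\phi),$$
regardless of how ties are broken. If $\phi$ is chosen independently of the bids, truthful bidding is dominant and individually rational for every realization of $\phi$.

Let $W^*$ and $V$ be the values of $W$ and $W_{-1}$ when all items are separate. Then $v_2\le V\le mv_2$ and $V\ge W^*-v_1$.

## 3 Basic properties of the approach

### 3.1 The benchmark is what optimal bundling earns

**Proposition 3.1.** *For single-minded bidders, $V/3\le\max_\phi r(\phi)\le V$.*

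*Proof.* For the upper bound, $r\le W-u_1=W_{-1}\le V$.

For the lower bound we use a pairing in the spirit of [6]. Sort the bidders of a set attaining $V$ by decreasing value, and pair them consecutively. Make the union of each pair's sets a bundle, and add leftover items to the first bundle.

Removing a winner lets us serve one losing member of each pair whose bundle she holds. A bundle that no winner meets belongs to a pair of value zero. So the revenue is at least the sum of the smaller values of the pairs, which is at least $(V-v_2)/2$. The grand bundle earns $v_2$, and the better of the two bundlings earns at least $V/3$. □

### 3.2 A logarithmic loss is unavoidable

**Proposition 3.2.** *For every distribution over bundlings there is a profile of single-item bids with $V>0$ and $\mathbb E\,r\le 8V/\lfloor\log_2m\rfloor$.*

*Proof.* For $1\le k\le\lfloor\log_2m\rfloor$, let $2^k$ bidders of value 1 want distinct, uniformly random items. Then $V\ge2^{k-1}$. The revenue is the number of bundles containing at least two wanted items. A bundle with $qm$ items qualifies with probability at most $\min\{1,4^kq^2\}$.

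Since $\sum_k\min\{2^{-k},2^kq^2\}\le4q$, the ratios $\mathbb E\,r/2^k$ sum to at most 4. Some $k$ and some choice of items therefore give the claim. □

### 3.3 Lost welfare need not become revenue

Let two bidders of value 1 want $\{a_1,\dots,a_{11}\}$ and $\{a'_1,\dots,a'_{11}\}$. Add eleven bidders of value $0.1$, one for each pair $\{a_k,a'_k\}$. With separate items, the welfare is 2 and the revenue is $0.2$.

Now bundle $a_1$ with $a'_1$. The small bidders win, the welfare falls to $1.1$, and the revenue falls to 0. Our proof must show that such jumps cannot account for all the welfare that random bundling destroys.

## 4 The RANDOM-CUTS mechanism

Let $\bar b=100m^2$ and $H=\sum_{b=1}^{\bar b}1/b=O(\log m)$.

**ALGORITHM 1:** RANDOM-CUTS

1. Choose $b\in\{1,\dots,\bar b\}$ with probability $1/(bH)$.
2. Place the $m$ items and $b$ cuts independently and uniformly on a circle of length 1.
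3. Bundle the items that lie on the same arc between cuts.
4. Collect bids and run the VCG on this bundling.

**Theorem 4.1.** *On every profile of single-minded bidders, the revenue of* RANDOM-CUTS *satisfies*
$$V=O\big(L^{11}(H\cdot\mathbb E\,r+\rho v_2)\big).\tag{1}$$
*Consequently, $\mathbb E\,r=\Omega\big(V/(\rho L^{12})\big)$.*

The second statement follows from the first. The choice $b=1$ gives the grand bundle, so $v_2\le H\cdot\mathbb E\,r$.

**Corollary 4.2.** *The following hold for single-minded bidders.*

*(a)* RANDOM-CUTS *earns an $\Omega(1/(\rho L^{12}))$ fraction of the revenue of the optimal bundling.*

*(b) There is an absolute constant $C_0$ such that, if $v_1\le W^*/(C_0\rho L^{11})$, then $\mathbb E\,r=\Omega(W^*/L^{12})$.*

*(c) For every prior over profiles with size ratio at most $\rho$, however correlated, some deterministic bundling has expected revenue $\Omega(\mathbb E[V]/(\rho L^{12}))$.*

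*Proof.* Part (a) follows from Proposition 3.1. In (b), a large $C_0$ ensures that $V\ge W^*/2$ and that the term $\rho v_2$ in (1) accounts for at most $V/2$. For (c), average the theorem over the prior and choose the best bundling in the support of the algorithm. □

## 5 Analysis of RANDOM-CUTS

Fix a profile, and write $\phi_b$ for the random bundling with $b$ cuts. Put
$$R=\sum_{b=1}^{\bar b}\frac{\mathbb E\,r(\phi_b)}b=H\cdot\mathbb E\,r,\qquad \Delta=R+\rho v_2 .$$
We must show that $V=O(L^{11}\Delta)$. We may assume that $v_2>0$ and $\Delta\le V$.

Let $b_*=24dd_0\le24m^2$. For $b\ge b_*$ we have $b\ge24d$ and $4d^2/b\le\rho$. For a nonnegative quantity $Z$ determined by the bundling, define
$$\langle Z\rangle=\sum_{b=b_*+1}^{\bar b}\frac{\mathbb E\,Z(\phi_b)}b .$$
Then $\langle r\rangle\le R$, and Cauchy-Schwarz gives $\langle\sqrt Z\rangle\le\sqrt{H\langle Z\rangle}$.

### 5.1 Removing one cut at a time

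Place $2\bar b$ cuts and delete them one at a time in random order. This couples all the $\phi_b$. We regard $\phi_b$ as a collection of $b$ arcs, some of which may contain no items. A *step* is a transition from $\phi_b$ to $\phi_{b-1}$. Every set that is feasible after a step was feasible before it.

The process is the jump chain of Kingman's coalescent [10]. We use it in both directions.

**Lemma 5.1.** *(a) Condition on the contents of the arcs of $\phi_{2\bar b},\dots,\phi_b$, but not on their order around the circle. Then the next step merges a uniformly random pair of the $b$ arcs.*

*(b) Condition on the positions of the items and of the $b-1$ remaining cuts. Then the cut just deleted is uniform on the circle.*

*Proof.* The initial arc lengths are exchangeable. Given the lengths, each item independently picks an arc with probability equal to its length. So, given the contents of the arcs, their cyclic order is uniform.

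A random adjacent pair in a uniform cyclic order is a uniform pair. Given that pair, the cyclic order after merging it is again uniform. Induction gives (a). Part (b) holds because the cuts are independent and uniform, and the deletion order is independent of all positions. □

### 5.2 Feasible sets meet few arcs

Let $s_j$ be the number of arcs that $j$ meets. For a set $T$ of bidders, put
$$s(T)=\sum_{j\in T}s_j,\qquad X(T)=\sum_{\{i,j\}\subseteq T}s_is_j .$$
If $T$ is feasible, exactly $X(T)$ pairs of arcs would make it infeasible if merged.

**Lemma 5.2.** *There is an absolute constant $C$ with the following property. For $b_*\le b\le\bar b$, with probability at least $1-\bar b^{-2}$, every set $T$ feasible in $\phi_b$ satisfies*
$$X(T)\le CLb|T|,\tag{2}$$
$$s(T)^2\le Cb(L|T|+\rho),\tag{3}$$
$$\sum_{j\in T}(|S_j|-s_j)\le C(L|T|+\rho).\tag{4}$$
*Moreover, $\mathbb E\,W_{-1}(\phi_{b_*})=O(L^3\rho v_2)$.*

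We call $\phi_b$ *regular* if (2)–(4) hold for all feasible $T$.

*Proof.* Let $c$ be a large constant, and fix $T$ with $|T|=t\ge1$. Suppose that $T$ is feasible in $\phi_b$ with $X(T)>cLbt$. Then it is feasible, with at least that value of $X(T)$, in each of $\phi_{2b},\dots,\phi_b$.

By Lemma 5.1(a), $T$ survives each of these $b$ steps with conditional probability at most $1-cLt/(2b)$. So this event has probability at most $e^{-cLt/2}$. A union bound over the at most $n^t$ sets of each size $t$ proves (2), with failure probability at most $\bar b^{-2}/2$.

Next,
$$s(T)^2\le2X(T)+d\,s(T)\le2X(T)+\tfrac12d^2+\tfrac12s(T)^2 .$$
Thus $s(T)^2\le4X(T)+d^2$, which gives (3).

For (4), put $e_j=|S_j|-s_j$. Place the cuts first, and then place the items of $S_j$ one at a time. After $k$ items, given the cyclic order so far, the next item is equally likely to fall in each of the $b+k$ gaps. At most $2k$ gaps lie on arcs that contain an earlier item.

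Hence $e_j$ is stochastically dominated by a sum of independent indicators with mean at most $|S_j|^2/b$. By the Chernoff bound, except with probability $\bar b^{-2}/2$, every bidder has
$$e_j\le6|S_j|^2/b+cL .$$
Using $|S_j|^2\le2s_j^2+2de_j$ and $b\ge24d$, we obtain
$$e_j\le24s_j^2/b+2cL.\tag{5}$$
Summing over $T$ and applying (3) proves (4).

Finally, (5) gives $|S_j|\le2s_j+2cL=O(Ls_j)$. So $s(T)=\Omega(d_0|T|/L)$. At $b=b_*$, inequality (3) then yields
$$|T|^2=O\big(L^2\rho(L|T|+\rho)\big),$$
so $|T|=O(L^3\rho)$. The failure event contributes at most $V\bar b^{-2}\le v_2$ to $\mathbb E\,W_{-1}$. □

### 5.3 Low revenue forces collisions among winners

For each $x\in\{v_2\cdot1.1^{-k}:k\ge0\}$, *level $x$* consists of the bidders $j\ne1$ with $x\le v_j<1.1x$.

**Definition 2** (secure)**.** *A bidder $j\ne1$ with $v_j>0$ is secure if $u_j\ge0.96v_j$.*

Secure bidders win and pay at most 4% of their values. Let $Y_x$ be the set of arcs met by secure bidders at level $x$, and put $K_x=|Y_x|^2/b$. This measures how often these bidders collide as the number of cuts halves.

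**Lemma 5.3.** *We have*
$$V=O\Big(L^3\Delta+\sum_xx\langle K_x\rangle\Big),$$
*where the sum is over the $O(L)$ levels with $x\ge v_2/(mH)$.*

*Proof.* Let $Q$ be the set of all secure bidders in $\phi_b$. Any other winner $j\ne1$ has $v_j\le25p_j$. Bidder 1, if she wins, contributes only $p_1$ to $W_{-1}=W-u_1$. Therefore
$$W_{-1}(\phi_b)\le v(Q)+25r(\phi_b).$$

Continue the process until $\lceil b/2\rceil$ cuts remain. Two given arcs become joined with probability at most
$$\sum_{k=\lceil b/2\rceil+1}^b\binom k2^{-1}\le\frac2b .$$
From each pair in $Q$ that now meets a common arc, delete the less valuable bidder. The remaining set is feasible. Writing $f(b)=\mathbb E\,W_{-1}(\phi_b)$, we get
$$f(b)-f(\lceil b/2\rceil)\le\mathbb E\Big[25r+\frac2b\sum_{\{i,j\}\subseteq Q}s_is_j\min\{v_i,v_j\}\Big].\tag{6}$$

For levels $x$ and $x'=1.1^{-t}x$ with $t\ge0$,
$$x'|Y_x||Y_{x'}|\le1.1^{-t/2}\,\frac{x|Y_x|^2+x'|Y_{x'}|^2}2 .$$
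So the right side of (6) is $O(\mathbb E[r+\sum_xxK_x])$.

Multiply (6) by $1/b$ and sum over $b_*<b\le\bar b$. All increments of $f$ are nonnegative. For $b_*<k\le\bar b/2$, the increment $f(k)-f(k-1)$ receives weight $\sum_{b=k}^{2k-2}1/b\ge1/2$. Hence
$$f(\bar b/2)-f(b_*)=O\Big(R+\sum_xx\langle K_x\rangle\Big).$$

With $b$ cuts, two given items share an arc with probability $2/(b+1)$. So in $\phi_{\bar b/2}$ all items are separate with probability at least $1/2$, and $f(\bar b/2)\ge V/2$. Lemma 5.2 bounds $f(b_*)$.

Finally, $|Y_x|\le\min\{m,b\}$ implies $K_x\le m$. The levels below $v_2/(mH)$ therefore contribute $O(v_2)$ in total. □

### 5.4 Productive collisions yield revenue

From now on, fix a level $x$ and drop the subscript from $Y_x$ and $K_x$. Put $\nu=V/x$. A feasible set has at most $\nu$ members at level $x$.

The *owner* of an arc $a\in Y$ is the unique secure bidder who meets it. Let $D(a)$ be the set of secure level-$x$ bidders $j$ with the following property: some feasible set omits $j$, does not meet $a$, and has value at least $W-1.2x$. Informally, $j$ becomes dispensable once $a$ is given up. The owner of $a$ belongs to $D(a)$, as one sees by removing her from the winners.

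**Definition 3** (productive)**.** *A pair $\{a,a'\}\subseteq Y$ is productive if the owner of $a'$ is not in $D(a)$ and the owner of $a$ is not in $D(a')$.*

Let $G$ be the number of productive pairs. Counting ordered pairs of arcs gives
$$|Y|^2\le2G+2\sum_{a\in Y}s(D(a)).\tag{7}$$

Suppose a step from $\psi$ to $\phi$ merges two arcs of $Y$ with different owners. Every feasible set of $\phi$ omits one of these two secure owners. Removing either owner from $I(\psi)$ leaves a set that is feasible in $\phi$. Thus
$$W(\psi)-1.1x\le W(\phi)\le W(\psi)-0.96x.\tag{8}$$

**Lemma 5.4.** $x\langle G/b\rangle=O(L^2\Delta)$.

*Proof.* Suppose a step from $\psi$ to $\phi$ merges a productive pair $a,a'$, with owners $i,j$ respectively. We first show that some winner $o$ of $\phi$ meets the merged arc and pays at least $x/20$. Let $J=I(\phi)$.

*Case 1: $J$ contains $i$ or $j$,* say $j$. The set $I(\psi)\setminus\{j\}$ is feasible in $\phi$, so $W_{-j}(\phi)\ge W(\psi)-v_j$. By (8), $u_j(\phi)\le v_j-0.96x$. Take $o=j$, who pays at least $0.96x$.

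*Case 2: $J$ contains neither.* The set $J$ is feasible in $\psi$ and has value at least $W(\psi)-1.1x$. It must meet $a$, since otherwise $j\in D(a)$. Likewise it must meet $a'$. As $J$ is feasible in $\phi$, a single member $o$ meets both arcs.

We have $v_o>0.1x$, since otherwise $J\setminus\{o\}$ would show that $j\in D(a)$. Also $o\notin I(\psi)$, because $o$ meets $a$ and $o\ne i$. Hence $W_{-o}(\phi)\ge W(\psi)-v_i$. Since $J$ omits $i$, we have $W(\phi)\le W(\psi)-u_i(\psi)$. Therefore
$$u_o(\phi)\le v_i-u_i(\psi)\le0.044x,$$
and $o$ pays at least $x/20$.

We now count these steps backward. Fix $\phi=\phi_{b-1}$, including its positions on the circle. Call an arc *marked* if some additional cut would split it into a productive pair. Choose one such cut for each marked arc, and assign the arc to the winner $o$ found above.

Each arc assigned to $o$ through Case 2 contains two items of $S_o$. There are at most $|S_o|-s_o$ such arcs.

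At most one arc is assigned to a bidder $j$ through Case 1. Suppose there were two, $z_1$ and $z_2$. Let $\psi_1,\psi_2$ be the bundlings obtained by cutting them, labeled so that $W(\psi_2)\ge W(\psi_1)$. Bidder $j$ is secure in both. Put $T=I(\psi_2)\setminus\{j\}$.

In $\psi_2$, bidder $j$ meets the uncut arc $z_1$ and one half of $z_2$. So $T$ meets neither. It follows that $T$ is feasible in $\phi$, and hence in $\psi_1$. It omits $j$, avoids both halves of $z_1$, and has value at least $W(\psi_1)-1.1x$. This contradicts the productivity of the two halves of $z_1$.

At most $20r(\phi)/x$ winners pay $x/20$ or more. If $\phi$ is regular, (4) therefore bounds the number of marked arcs by $O(Lr(\phi)/x+\rho)$.

Some arc of $\phi_{b-1}$ is longer than $t\le1$ with probability at most $b(1-t)^{b-2}$. So, except with probability $\bar b^{-2}$, all arcs have length $O(L/b)$.

We now compute the probability that the step merges a productive pair in two ways. By Lemma 5.1(a), it equals $\mathbb E\,G(\phi_b)/\binom b2$. By Lemma 5.1(b), it is at most the expected total length of the marked arcs. Thus
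$$\frac{\mathbb E\,G(\phi_b)}{\binom b2}=O\left(\frac Lb\Big(\frac{L\,\mathbb E\,r(\phi_{b-1})}x+\rho\Big)+\bar b^{-2}\right).$$
Summing over $b_*<b\le\bar b$ gives $\langle G/b\rangle=O(L^2R/x+LH\rho+1)$. Multiply by $x\le v_2$. □

### 5.5 Unproductive collisions are limited by a potential

Let $\bar D$ be the average of $|D(a)|$ over $a\in Y$, with $\bar D=0$ if $Y$ is empty.

**Lemma 5.5.** $x\langle K\bar D\rangle=O\big(\nu L^{3/2}\sqrt{V\Delta}\big)$.

*Proof.* Define
$$\Phi=\sum_{j\text{ at level }x}\min\{u_j,\,x/2\}.$$
Only winners contribute, so $0\le\Phi\le V/2$. In a step from $\psi=\phi_b$ to $\phi$, let the *fall* be the sum of the decreases of the individual terms. Let the *rise* be the sum of their increases. We bound the expectation of each, given the contents of the arcs of $\psi$.

*The fall.* Suppose the step merges $a\in Y$ with an arc of $Y$ that has a different owner. For $j\in D(a)$, the set witnessing this membership avoids $a$, so it stays feasible. By (8), $u_j(\phi)\le0.24x$, whereas $u_j(\psi)\ge0.96x$. The fall is therefore at least $x|D(a)|/4$.

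Each $a$ has at least $|Y|-d$ such partners. Choosing the merged pair as a random ordered pair, we see that the expected fall is at least
$$\frac{x\,\bar D\,|Y|(|Y|-d)}{4b^2}.$$
If $|Y|\ge2d$, this is at least $xK\bar D/(8b)$. If $|Y|<2d$, then $K\le\rho$ and $K\bar D\le\rho\nu$. In both cases,
$$\mathbb E[\text{fall}\mid\psi]\ge\frac{x(K\bar D-\rho\nu)}{8b}.\tag{9}$$

Now assume that $\psi$ is regular. For a feasible set $T$, write $T_h=\{i\in T:v_i\ge h\}$. Bidder 1 contributes at most $x$ to the following integral, so
$$\int_0^x|T_h|\,dh\le V+x\le2V.\tag{10}$$

*The rise from winners of $\psi$.* The term of a winner $j$ can increase only if $u_j(\psi)<x/2$. She then pays more than $x/2$, so there are at most $2r/x$ such winners, where $r=r(\psi)$.

Fix one, and let $T$ attain $W_{-j}(\psi)$. Since $W$ cannot increase, $u_j$ increases by at most the decrease of $W_{-j}$. That decrease is zero unless two different members $i,k\in T$ meet the merged arcs. In that case it is at most $\min\{v_i,v_k\}$. The term of $j$ also increases by at most $x$. By (2) and (10), its expected increase is at most
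$$\binom b2^{-1}\int_0^xX(T_h)\,dh=O(LV/b).$$
Together, these winners contribute $O(\nu Lr/b)$.

*The rise from losers of $\psi$.* Let $I=I(\psi)$. If $I$ stays feasible, every loser $j$ still has $u_j(\phi)=0$. Otherwise, two winners $i,k\in I$ meet the merged arcs.

Removing either one from $I$ leaves a feasible set of $\phi$ that omits $j$. Also, every feasible set of $\phi$ omits $i$ or $k$. Evaluating the right sides at $\psi$, we get
$$u_j(\phi)\le\min\{v_i,v_k\}-\min\{u_i,u_k\}\le\min\big\{v_i,\,v_k,\,\max\{p_i,p_k\}\big\}.$$

At most $\nu$ bidders at level $x$ have $u_j(\phi)>0$. Put $P_h=\{i\in I:p_i\ge h\}$. The expected contribution of the losers is then at most
$$\nu\binom b2^{-1}\int_0^xs(P_h)\,s(I_h)\,dh.$$
We have $\int_0^x|P_h|\,dh\le r$ and $\rho x\le\Delta\le V$. So (3) and (10) give
$$\int_0^xs(P_h)^2dh=O\big(b(Lr+\rho v_2)\big),\qquad\int_0^xs(I_h)^2dh=O(bLV).$$
Apply Cauchy-Schwarz, and absorb the winners' contribution using $r\le V$. For regular $\psi$, this gives
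$$\mathbb E[\text{rise}\mid\psi]=O\Big(\frac\nu b\sqrt{LV(Lr+\rho v_2)}\Big).\tag{11}$$

*Summing over the steps.* The rise never exceeds $V/2$, so irregular bundlings contribute at most $V/2$ in expectation over all steps with $b_*<b\le\bar b$. The total fall over these steps is at most the total rise plus $V/2$. Combining (9) and (11),
$$x\langle K\bar D\rangle=O\Big(V+x\rho\nu H+\nu\sqrt{HLV(LR+H\rho v_2)}\Big).$$
Finally, use $V=\nu x$, $x\le\rho x\le\Delta\le V$, and $H=O(L)$. □

### 5.6 Completing the proof

*Proof of Theorem 4.1.* Suppose $\phi_b$ is regular. Each $D(a)$ consists of winners and is therefore feasible. By (3) and the concavity of the square root,
$$\sum_{a\in Y}s(D(a))=O\Big(|Y|\sqrt{b(L\bar D+\rho)}\Big).$$
Substitute this into (7) and divide by $b$:
$$K\le\frac{2G}b+O\big(\sqrt{LK\bar D}+\sqrt{\rho K}\big).$$
The term $O(\sqrt{\rho K})$ is at most $K/2+O(\rho)$. Hence
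$$K=O\big(G/b+\sqrt{LK\bar D}+\rho\big).$$

Irregular bundlings contribute at most $Hm\bar b^{-2}\le1$ to $\langle K\rangle$. Lemmas 5.4 and 5.5, together with $x\nu=V$, now give
$$x\langle K\rangle=O\Big(L^2\Delta+\sqrt{HL\,x\cdot x\langle K\bar D\rangle}\Big)=O\big(L^2\Delta+L^{7/4}V^{3/4}\Delta^{1/4}\big).$$

Summing over the $O(L)$ levels in Lemma 5.3 yields
$$V=O\big(L^3\Delta+L^{11/4}V^{3/4}\Delta^{1/4}\big).$$
Whichever term is larger, it follows that $V=O(L^{11}\Delta)$. This is (1). □

## 6 Conclusion and future research

For single-minded bidders with comparable bid sizes, bundling raises VCG revenue without any prediction of the bids. One random partition, followed by the ordinary VCG, comes within a polylogarithmic factor of the best bundling chosen with full information. In markets where each bid is a small enough share of the welfare, the same holds against the entire welfare. A seller who also cares about efficiency can sell the items separately with probability $1-\gamma$. She then keeps a $1-\gamma$ fraction of the optimal welfare and a $\gamma$ fraction of the revenue guarantee.

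Three questions remain open. First, can the dependence on $\rho$ be removed? It enters through (3) and (4), which allow one winner to meet as many arcs as all the others together. Second, what is the right power of the logarithm? Our bounds leave it between 1 and 12, and our constants are not meant to predict performance in small auctions. Third, does a similar guarantee hold when each bidder submits a few XOR bids? Such a bidder can escape a collision by switching bids, so (8) no longer applies.
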